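# Noiseless Privacy for Dependent Data: A Correction and a Simpler Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Grining and Klonowski stated explicit parameters $(\epsilon,\delta)$ with which the exact sum of locally dependent data preserves noiseless privacy. Their argument combines a normal approximation, obtained by Stein's method, with the privacy of the Gaussian mechanism.

That theorem cannot be proved at full strength, because **it is false as stated**, even for independent random signs. We prove a corrected version for data with a dependency graph, with parameters no larger than the claimed ones. For the exact sum it covers all intervals. It covers all Borel sets after bounded uniform noise is added, and also without noise for independent, nonnegative, log-concave data.

The proof is short and self-contained. It needs no normal approximation, no solution of the Stein equation and no Gaussian mechanism. We compare the sum with its own zero-bias transform and obtain privacy from a differential inequality.

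**Keywords:** data aggregation, noiseless privacy, dependency graph, zero-bias transform

## 1. Introduction

Suppose that $n$ users hold one number each and that the exact total is published. An adversary who knows the distribution of the data, but not the values, wants to learn whether a given user took part. One hopes that the randomness of the other values hides the answer. Bhaskar et al. [2] formalized this hope as *noiseless privacy*.

The main result of Grining and Klonowski [10, Theorem 3] is an explicit guarantee of this kind for locally dependent data. Their argument has four layers:

1. bounds on the derivatives of the solution of the Stein equation;
2. a local Taylor expansion, which together with the first layer bounds the Wasserstein distance to a normal variable [14];
3. smoothing, which passes to the Kolmogorov distance;
4. the privacy theorem for the Gaussian mechanism [8].

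The Kolmogorov distance controls the probabilities of intervals, but in [10] it is applied to arbitrary Borel sets. This step cannot be repaired, since the parity of a sum may reveal whether a user took part. The independence assumptions are also too weak, even for intervals.

We therefore correct the statement first and then give it a simpler proof. We keep the two elementary layers, 2 and 3, and dispense with 1 and 4. The reason this is possible is that privacy only needs a nearby distribution that changes slowly under translation. That distribution does not have to be normal, and the Taylor expansion already supplies one.

### 1.1 Results and organization

- We show that Theorem 3 of [10] fails for three separate reasons (Examples 1–3).
- We prove a corrected theorem with $\epsilon$ reduced by a factor of $\sqrt2$ and with a smaller $\delta$ (Theorem 1). The proof treats the actual insertion or deletion of a dependent record, whereas the argument in [10] compares two deterministic translates of one sum.
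- We recover the original conclusion in full for a class of log-concave data (Corollary 1).

Section 2 describes the model and Section 3 gives the counterexamples. The corrected theorem is in Section 4. Sections 5 and 6 discuss related work and open questions. The complete proof of Theorem 1 is in the Appendix.

## 2. Model

### 2.1 Privacy of random data

The data is a random vector $X=(X_1,\dots,X_n)$ and the mechanism is $M(X)=\sum_i X_i$. A vector $X'$ is *adjacent* to $X$ if it arises by deleting one record or by inserting a record $X_{n+1}$. For the sum, having *data sensitivity* $\Delta$ means that every record, including an inserted one, lies in $[-\Delta,\Delta]$. In particular, all moments are finite.

**Definition 1.** The mechanism is $(\epsilon,\delta)$-NP if, for every adjacent $X'$ and every Borel set $S$,
$$
P(M(X)\in S)\le e^{\epsilon}P(M(X')\in S)+\delta. \tag{1}
$$

### 2.2 Dependencies

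In [10], sets $N_i\ni i$ are called *dependency neighborhoods* if each single $X_i$ is independent of $(X_j)_{j\notin N_i}$. We need the following standard, stronger notion.

**Definition 2.** A graph on the indices is a *dependency graph* if any two disjoint sets of vertices with no edge between them index independent subvectors. In this case $N_i$ denotes the set consisting of $i$ and its neighbors.

Under either notion we put $D=\max_i|N_i|$. For example, data made of independent groups of at most $D$ users has a dependency graph, whatever the joint distribution inside each group.

**Definition 3.** Given a dependency graph of $X$, an adjacent vector $X'$ is *locally adjacent* in either of two cases:

- it arises by a deletion;
- it arises by an insertion, and adding one vertex with at most $D$ neighbors to the graph gives a dependency graph of $X'$.

### 2.3 The claimed parameters

Let $\sigma^2=\operatorname{Var}M(X)>0$ and $\xi_i=(X_i-EX_i)/\sigma$. Put
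$$
A=D^2\sum_iE|\xi_i|^3,\qquad B=\Big(D^3\sum_iE\xi_i^4\Big)^{1/2},\qquad \beta=A+\sqrt{26/\pi}\,B .
$$
In this notation, Theorem 3 of [10] claims that the sum of any data with dependency neighborhoods is $(\epsilon,\delta)$-NP for
$$
\epsilon=\frac{\Delta\sqrt{\ln n}}{\sigma},\qquad 
\delta=2\Big(\frac2\pi\Big)^{1/4}(1+e^{\epsilon})\sqrt\beta+\frac{4}{5\sqrt n}. \tag{2}
$$

## 3. Counterexamples to the Original Statement

Each example below satisfies the hypotheses of [10, Theorem 3]. In each, (2) gives $\delta=O(n^{-1/4})$. A *sign* is a uniform random element of $\{-1,1\}$.

**Example 1 (arbitrary events).** Let $X_1,\dots,X_n$ be independent signs. Then $D=\Delta=1$, $\sigma^2=n$ and $A=B=n^{-1/2}$. Delete any record and take $S=n+2\mathbb Z$. We have
$$
P(M(X)\in S)=1,\qquad P(M(X')\in S)=0 .
$$
So (1) forces $\delta\ge1$, whatever $\epsilon$ is. Already for $n=10^4$, formula (2) gives $\delta<0.73$. The same example refutes Theorem 2 of [10], which concerns independent data, and Theorems 4 and 5 with no compromised users.

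**Example 2 (neighborhoods without a graph).** Let $n$ be even and let $\theta,r_1,\dots,r_{n/2}$ be independent signs. Put $X_{2i-1}=r_i$ and $X_{2i}=\theta r_i$. Each of these two records, taken alone, is independent of $(\theta,(r_j)_{j\ne i})$. Hence the pairs are dependency neighborhoods, with $D=2$, $\Delta=1$ and $\sigma^2=n$.

The sum $M(X)=(1+\theta)\sum_i r_i$ equals $0$ with probability at least $1/2$. After a deletion the sum is odd. For large $n$, inequality (1) thus fails even for the interval $S=(-1,1)$. The normal approximation quoted as Fact 4 in [10] also fails for this data.

**Example 3 (unrestricted insertion).** Take independent signs again, but allow records in $[-\Delta,\Delta]$ with $\Delta=\sqrt{n/\ln n}$, so that $\epsilon=1$. Let $S=[0,\Delta)$ and insert $X_{n+1}=\Delta\mathbf 1\{M(X)\in S\}$. Then $M(X')$ never lies in $S$. By Stirling's formula, $P(M(X)\in S)\sim(2\pi\ln n)^{-1/2}$, which exceeds $\delta$ for large $n$.

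## 4. Explicit Bounds for Data with a Dependency Graph

Part (a) of the following theorem differs from the original claim by three restrictions, one for each example. None of them can simply be dropped.

**Theorem 1.** *Let $X$ have a dependency graph and data sensitivity $\Delta$, and let $X'$ be locally adjacent to $X$. With $\epsilon$ and $\delta$ as in (2), put*
$$
\epsilon_0=\epsilon/\sqrt2,\qquad \delta_0=3e^{\epsilon_0}\sqrt\beta .
$$
*Then $\delta_0\le\delta$, and the following hold.*

*(a) For every interval $S$, bounded or not,*
$$
P(M(X)\in S)\le e^{\epsilon_0}P(M(X')\in S)+\delta_0 .
$$

*(b) Let $Z$ be independent of the data and uniform on $[-\sigma\sqrt A/2,\ \sigma\sqrt A/2]$. For every Borel set $S$,*
$$
P(M(X)+Z\in S)\le e^{\epsilon_0}P(M(X')+Z\in S)+\delta_0 .
$$

One argument proves both parts, and its idea is as follows. Let $W=\sum_i\xi_i$, and let $W^*$ have density $x\mapsto E[W\mathbf 1\{W>x\}]$. Taylor's formula shows that $W^*$ is close to $W$. For a test function $h$, the quantity $m(t)=Eh(W^*+t)$ satisfies the exact identity
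$$
m'(t)=E[Wh(W+t)] .
$$
If $|W|$ rarely exceeds $\lambda$, this gives $|m'|\le\lambda(m+c)$ for a small $c$. A shift by $t$ therefore changes $m+c$ by a factor of at most $e^{\lambda|t|}$, which is the privacy inequality.

The noise in (b) does not depend on $\Delta$. That part is mainly of interest when $\Delta$ is much larger than the typical fluctuation of a record. For some data no noise is needed at all, because the worst event is an interval.

**Corollary 1.** *Suppose that all records, including an inserted one, are independent and lie in $[0,\Delta]$. Suppose also that $X_1,\dots,X_n$ all have log-concave densities, or all have log-concave mass functions on $\mathbb Z$ with no gaps in their supports. Then (1) holds for every Borel set with parameters $(\epsilon_0,\delta_0)$, and hence with the parameters (2).*

*Proof.* For $n=1$ we have $\delta_0>1$, so let $n\ge2$. We use the classical fact that both log-concave classes are closed under convolution [15]. It shows that the sum of the shorter of $X,X'$ has a log-concave density or mass function $f$. The sum of the longer has $g(x)=Ef(x-Y)$, where $Y\ge0$ is the extra record.

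By log-concavity, $g/f$ is nondecreasing on the interval $\{f>0\}$. Also, $g$ vanishes to the left of that interval. So $\{f>e^{\epsilon_0}g\}$ and $\{g>e^{\epsilon_0}f\}$ are intervals, up to points where $f=g=0$. One of these two sets maximizes $P(M(X)\in S)-e^{\epsilon_0}P(M(X')\in S)$, and Theorem 1(a) applies to it. ∎

## 5. Previous and Related Work

Duan [7] used the central limit theorem to study the privacy of sums released without noise. Noiseless privacy was defined in [2], and Bassily et al. [1] gave a more general framework. Counting queries under partial knowledge are analyzed in [3, 6]. The closest work is [10], from which we take the model and the form of the parameters.

Several of our ingredients are known. The variable $W^*$ is the zero-bias transform of Goldstein and Reinert [9]. The Taylor expansion and variance estimate in Lemma 1 are the usual local computation of Stein's method, as presented by Ross [14], and the smoothing of indicators is also standard. Deriving tail bounds from a Stein identity through a differential inequality is a familiar idea; see Chatterjee [4]. What we add is the direct passage from $W^*$ to privacy, and the treatment of a shift that depends on the data.

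The phenomena behind Examples 1 and 2 are classical too. Lattice sums do not approach the normal law in total variation, and weak forms of independence do not imply a central limit theorem [12]. Chen and Shao [5] distinguish several strengths of local dependence. We claim only the application of these facts to [10].

Sharper normal approximations for dependency graphs are available [5, 11, 13]. In particular, Janisch [11] recently bounded the Kolmogorov distance by $250{,}000\,A$, using the Stein equation, an inequality for adjacent pairs and induction. This is of better order than the $\sqrt\beta$ in (2). Our aim is to reach the explicit parameters (2) by an elementary argument, and we do not claim that they are optimal.

## 6. Conclusions and Further Work

The moment bounds and dependency sizes used in [10] do not make an exact sum private against all events. Given a dependency graph, they do protect it against interval tests, and against all tests after uniform noise is added. Both facts follow from one comparison lemma and two first-order differential inequalities.

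Theorem 1(a) alone is not a guarantee against an unrestricted adversary. Two questions remain:

- Which checkable conditions on dependent data give (1) for all Borel sets without noise?
- Can an equally short argument replace $\sqrt\beta$ by a small multiple of $\beta$ in Theorem 1(a)?

## References

[1] R. Bassily, A. Groce, J. Katz, A. Smith. Coupled-worlds privacy: exploiting adversarial uncertainty in statistical data privacy. FOCS 2013.

[2] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, A. Thakurta. Noiseless database privacy. ASIACRYPT 2011.

[3] D. Breutigam, R. Reischuk. Statistical privacy. arXiv:2501.12893, 2025.

[4] S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138, 2007.

[5] L. H. Y. Chen, Q.-M. Shao. Normal approximation under local dependence. *Ann. Probab.* 32, 2004.

[6] D. Desfontaines, E. Mohammadi, E. Krahmer, D. Basin. Differential privacy with partial knowledge. arXiv:1905.00650.

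[7] Y. Duan. Privacy without noise. CIKM 2009.

[8] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* 9, 2014.

[9] L. Goldstein, G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* 7, 1997.

[10] K. Grining, M. Klonowski. Towards extending noiseless privacy: dependent data and more practical approach. AsiaCCS 2017. arXiv:1605.07956.

[11] M. Janisch. A truncated-moment Berry–Esseen bound for dependency graphs. arXiv:2611.36519, 2026.

[12] S. Janson. Some pairwise independent sequences for which the central limit theorem fails. *Stochastics* 23, 1988.

[13] Y. Rinott. On normal approximation rates for certain sums of dependent random variables. *J. Comput. Appl. Math.* 55, 1994.

[14] N. Ross. Fundamentals of Stein's method. *Probab. Surveys* 8, 2011.

[15] A. Saumard, J. A. Wellner. Log-concavity and strong log-concavity: a review. *Statist. Surveys* 8, 2014.

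## Appendix A. Technical Proofs

### A.1 Two lemmas

The variable $W=\sum_i\xi_i$ has mean $0$ and variance $1$. Put
$$
q(x)=E[W\mathbf 1\{W>x\}]=E[-W\mathbf 1\{W\le x\}] .
$$
Use the first expression for $x\ge0$ and the second for $x<0$. This shows that $0\le q\le E|W|/2\le1/2$. By Fubini's theorem, it also shows that every bounded measurable $h$ with indefinite integral $H$ satisfies
$$
\int h(x)q(x)\,dx=E[W(H(W)-H(0))]=E[WH(W)] . \tag{3}
$$
Taking $h=1$, we see that $q$ is a probability density. Let $W^*$ have density $q$ and be independent of the data.

Call $h:\mathbb R\to[0,1]$ a *test* if it is the indicator of an interval or is $A^{-1/2}$-Lipschitz. Translates of tests are tests. Write
$$
T=\frac{M(X')-M(X)}{\sigma},\qquad \rho=\sqrt A+B .
$$

**Lemma 1.** *For every test $h$,*
$$
|Eh(W^*)-Eh(W)|\le\rho, \tag{4}
$$
$$
|Eh(W^*+T)-Eh(W+T)|\le\rho+2\sqrt B+B. \tag{5}
$$

*Proof.* If record $k$ is deleted, let $N=N_k$. If a record is inserted, let $N$ be the set of its neighbors. To obtain (4), run the same argument with $T=0$ and $N=\emptyset$. Put
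$$
R=\sum_{i\in N}\xi_i,\qquad U=W-R,\qquad \eta_i=\sum_{j\in N_i}\xi_j,\qquad V=\sum_{i\notin N}\xi_i\eta_i .
$$
By the graph property, $U$ is independent of $T$, and for $i\notin N$ the variable $\xi_i$ is independent of $(W-\eta_i,T)$. In particular, $EV=E[UW]=1-E[RW]$.

First let $h$ be $A^{-1/2}$-Lipschitz, and put $p=Eh(W+T)$. Let $\tilde T$ be a copy of $T$ independent of the data. By (3), $Eh(W^*+T)=E[WH(W+\tilde T)]$. Hence
$$
Eh(W^*+T)-p=\big(E[UH(W+T)]-p\,EV\big)+E[U\varphi(W)]+E[R\psi(W)], \tag{6}
$$
where $\varphi(x)=H(x+\tilde T)-H(x+T)$ and $\psi(x)=H(x+\tilde T)-px$.

*The first term.* For $i\notin N$ we have $E[\xi_iH(W+T-\eta_i)]=0$. Taylor's formula at $W+T$ gives
$$
\big|E[UH(W+T)]-E[Vh(W+T)]\big|\le\frac1{2\sqrt A}\sum_i\sum_{j,l\in N_i}E|\xi_i\xi_j\xi_l|\le\frac{\sqrt A}2 .
$$
The last step uses $|xyz|\le(|x|^3+|y|^3+|z|^3)/3$ and the fact that each index occupies each position in at most $D^2$ triples.

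A summand $\xi_i\xi_j$ of $V$ is independent of a summand $\xi_{i'}\xi_{j'}$ unless $i'$ or $j'$ lies in $N_i\cup N_j$. This relation is symmetric, and for given $(i,j)$ it holds for at most $4D^2$ pairs $(i',j')$. Bounding each such covariance by the average of the two second moments, we get
$$
\operatorname{Var}V\le4D^2\sum_i\sum_{j\in N_i}E[\xi_i^2\xi_j^2]\le4D^3\sum_iE\xi_i^4=4B^2 .
$$
Since $\operatorname{Var}h(W+T)\le1/4$, it follows that $|E[Vh(W+T)]-p\,EV|\le B$. So the first term of (6) has absolute value at most $\sqrt A/2+B$.

*The other two terms.* These vanish when $T=0$ and $N=\emptyset$. In general, $\varphi$ and $\psi$ are $1$-Lipschitz, and independence gives $E[U\varphi(U)]=E[R\psi(0)]=0$. Their total absolute value is therefore at most
$$
E|UR|+E|RW|\le(1+\|R\|_2)\|R\|_2+\|R\|_2\le2\sqrt B+B,
$$
because $\|R\|_2^4\le ER^4\le D^3\sum_{i\in N}E\xi_i^4\le B^2$. This proves (4) and (5) for Lipschitz tests, with $\sqrt A/2$ to spare.

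*Intervals.* The indicator of an interval $I$ lies between the Lipschitz tests
$$
\min\{1,\operatorname{dist}(x,I^c)/\sqrt A\}\qquad\text{and}\qquad(1-\operatorname{dist}(x,I)/\sqrt A)_+ .
$$
Each differs from the indicator by at most $\sqrt A$ in $L^1(\mathbb R)$. The density of $W^*+T$ is at most $1/2$, so the additional error is at most $\sqrt A/2$. ∎

**Lemma 2.** *For $\lambda>0$ and either sign, $E(\pm W-\lambda)_+\le(\rho+e^{-\lambda^2/2})/\lambda$.*

*Proof.* Let $G(x)=P(W^*>x)$. By (4), for almost every $x\ge0$,
$$
-G'(x)=q(x)\ge xP(W>x)\ge x(G(x)-\rho).
$$
So $e^{x^2/2}(G(x)-\rho)$ is nonincreasing on $[0,\infty)$, and $G(\lambda)\le\rho+e^{-\lambda^2/2}$. On the other hand, (3) gives
$$
G(\lambda)=E[W(W-\lambda)_+]\ge\lambda E(W-\lambda)_+ .
$$
For the other sign, replace $X$ by $-X$. ∎

### A.2 Proof of Theorem 1

Let $h(w)=P(EM(X)+\sigma w+Z\in S)$, with $Z=0$ in part (a). In (a), $h$ is the indicator of an interval. In (b), it is $A^{-1/2}$-Lipschitz, because $Z/\sigma$ is uniform on an interval of length $\sqrt A$. In both cases $h$ is a test, and we must show that
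$$
Eh(W)\le e^{\epsilon_0}\big(Eh(W+T)+3\sqrt\beta\big). \tag{7}
$$

We may assume that $3\sqrt\beta<1$. Since $\beta\ge A+\frac{25}{9}B$, this gives $\sqrt B<1/5$. Moreover,
$$
1=\sum_i\sum_{j\in N_i}E[\xi_i\xi_j]\le D\sum_iE\xi_i^2\le B\sqrt n ,
$$
so $n>625$. Therefore $\lambda=\sqrt{(\ln n)/2}$ satisfies
$$
\lambda^2>3,\qquad e^{-\lambda^2/2}=n^{-1/4}\le\sqrt B,\qquad \lambda|T|\le\lambda\Delta/\sigma=\epsilon_0 .
$$

Let $m(t)=Eh(W^*+t)$, which equals $E[WH(W+t)]$ by (3). This function is absolutely continuous, with $m'(t)=E[Wh(W+t)]$ almost everywhere. Since $0\le h\le1$,
$$
\pm Wh(W+t)\le\lambda h(W+t)+(\pm W-\lambda)_+ .
$$
Taking expectations and using (4) and Lemma 2, we obtain
$$
|m'(t)|\le\lambda\,(m(t)+c),\qquad\text{where } c=\rho+\tfrac13(\rho+\sqrt B).
$$
So $\ln(m+c)$ is $\lambda$-Lipschitz, and $m(0)+c\le e^{\epsilon_0}(m(T)+c)$. Now take expectations, and apply (4) on the left and (5) on the right:
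$$
Eh(W)\le m(0)+c\le e^{\epsilon_0}\big(Eh(W+T)+\rho+2\sqrt B+B+c\big).
$$
By $\sqrt B<1/5$ and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\rho+2\sqrt B+B+c&=\tfrac73\sqrt A+\tfrac73\sqrt B+\tfrac{10}3B\le\tfrac73\sqrt A+3\sqrt B\\
&\le\sqrt{\tfrac{49}9+\tfrac{81}{25}}\,\sqrt{A+\tfrac{25}9B}\le3\sqrt\beta .
\end{aligned}
$$
This proves (7).

It remains to compare $\delta_0$ with $\delta$. The AM–GM inequality for the four numbers $e^\epsilon/3,\ e^\epsilon/3,\ e^\epsilon/3,\ 1$ gives
$$
3e^{\epsilon_0}\le3e^{3\epsilon/4}\le\frac{3^{7/4}}4(1+e^\epsilon).
$$
Since $3^{7/4}/4<1.71<2(2/\pi)^{1/4}$, we conclude that $\delta_0\le\delta$. ∎
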